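# Online Linear Regression on Easy Data: The Limits of Discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

Jacobsen and Cutkosky (2024) state dynamic regret bounds for online linear regression in which the horizon $T$ is replaced by the loss of a sequence of hints or by the loss of the comparator. We show that *no algorithm attains these bounds*. There are bounded, noise-free, one-dimensional problems on which the stated small-loss bound is $O(\log T)$ and the regret is $\Omega(T/\log T)$. We then determine, up to constants, how strong a guarantee of this kind can be. Such a guarantee charges each move of the comparator a weighted sum of the increases it causes in past losses. For the remaining regret to be an $\alpha$-fraction of the hint or comparator loss, weights fixed in advance need a total nearly linear in $T$. For weights computed from past features, a total of $\Theta(d\log(T)/\alpha)$ is *necessary and sufficient*. The upper bound is attained by an efficient cascade of discounted forecasters, which needs no bounds on the data or the comparator.

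## 1 Online Linear Regression on Easy Data

We study the following game over $T\ge2$ rounds. On round $t$ the learner sees features $x_t\in\mathbb R^d$ and a hint $\tilde y_t\in\mathbb R$, predicts $\hat y_t\in\mathbb R$, and then sees the label $y_t$. A prediction $z$ costs $c_t(z)=\frac12(y_t-z)^2$, and a vector $w$ has loss $\ell_t(w)=c_t(\langle x_t,w\rangle)$. The *dynamic regret* against $\boldsymbol u=(u_1,\dots,u_T)$ is
$$R_T(\boldsymbol u)=\sum_{t=1}^T \big[c_t(\hat y_t)-\ell_t(u_t)\big].$$
We regard the data as easy when one of
$$V_T=\sum_{t=1}^Tc_t(\tilde y_t),\qquad L_T=\sum_{t=1}^T\ell_t(u_t)$$
is much smaller than $T$, and we would like the regret to reflect this.

A regret bound must also charge for the movement of the comparator. Jacobsen and Cutkosky (2024), henceforth JC, proposed measuring a move by the damage it does to past losses. Given weights $\omega_{t,s}\ge0$ and a regularizer $\ell_0(w)=\frac\lambda2\|w\|^2$, let
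$$W_T^\omega(\boldsymbol u)=\sum_{t=1}^{T-1}\sum_{s=0}^t\omega_{t,s}\,[\ell_s(u_{t+1})-\ell_s(u_t)]_+ .$$
The guarantees of interest have the form
$$R_T(\boldsymbol u)\le W_T^\omega(\boldsymbol u)+\alpha\,(V_T\vee L_T)+B, \tag{1}$$
or the stronger forms with $V_T$ or $L_T$ alone. The *mass* $M=\max_t\sum_s\omega_{t,s}$ is the price of movement. JC's central inequality asserts (1) for exponentially decaying weights, with $M=d/\alpha$ and $B=O(d\log T)$. Their square-root bounds come from tuning $\alpha$. We ask *how small the mass can be, over all learners and all choices of weights*.

**Contributions.** We answer this question up to constant factors, both for weights that depend on time and for weights that depend on past features.

- We show that JC's hint-dependent and small-loss bounds (their Theorems 3.1, 3.3, 3.4, 4.2 and 4.3) are false as stated, and that no other algorithm satisfies them. Their worst-case bound, with $T$ under the square root, survives.
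- For arbitrary weights fixed in advance, the least possible mass is $\Theta(dT/B)$. This is also its value at $\alpha=0$, so the data-dependent term in (1) gains nothing.
- For weights that are arbitrary functions of past features, we prove a lower bound of $\Omega(d\log(T)/\alpha)$. It holds even when $B$ is polynomial in $T$.
- We give an efficient algorithm matching this lower bound, and tune it without prior knowledge of the data. It recovers the shape of JC's bounds, with $d\log T$ in place of $d$, for the variability measure used in their lower bound.

### 1.1 Related Works

The closest work is JC, who add discounting and hints to the forecaster of Vovk (2001) and Azoury and Warmuth (2001). Their hint-dependent inequality has since been rederived for zero hints by Xie et al. (2026, Theorem 2) and used by Rokhlin and Karapetyants (2026, Theorem 1). Our counterexample applies to those two statements, but it does not contradict the rates these papers state in terms of $T$. Wu (2026) corrects a different claim about discounted least squares, concerning time-uniform concentration.

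Another line of work measures movement by a path-length $C_T$ in a bounded domain. Discounting gives $\sqrt{TC_T}$ rates there (Yuan and Lamperski, 2019). Rates of order $T^{1/3}C_T^{2/3}$ are due to Baby and Wang (2021), and their dimension dependence was improved by Zhang et al. (2025), Wang et al. (2026) and Li et al. (2026). These bounds grow with $T$ even on easy data. Small-loss path-length bounds are known given a bounded domain (Zhao et al., 2020) or known bounds on gradient growth (Jacobsen and Cutkosky, 2023). None of these results gives (1).

In adaptive control it is well known that exponential forgetting discards information about rarely excited directions, and direction-dependent forgetting is a standard remedy (see Goel et al., 2020). Our counterexample turns this phenomenon into an obstruction for all learners.

Our algorithm borrows two devices from linear bandits. One is sorting rounds into levels by uncertainty (Auer, 2002). The other is weighting an example to cap its leverage within a level (Zhao et al., 2023). In those methods the levels have different accuracies and never forget. Our levels share one cap and forget on different clocks.

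### 1.2 Notations

We write $[z]_+=\max\{z,0\}$, $a\vee b=\max\{a,b\}$ and $[n]=\{1,\dots,n\}$. The norm is Euclidean, $e_i$ is a standard basis vector, and $\log$ is the natural logarithm. We set $D=\max_t|y_t-\tilde y_t|$.

An *instance* specifies features, hints, labels and a comparator. It is a *unit instance* if $\|x_t\|$, $|y_t|$, $|\tilde y_t|$ and $\|u_t\|_\infty$ are all at most 1. On unit instances we take $\lambda=1$. A round is *blank* if $x_t=0$ and $y_t=\tilde y_t=0$. For a randomized learner, regret means expected regret.

JC's discounted variability $P_T^\gamma(\boldsymbol u)$ is $W_T^\omega(\boldsymbol u)$ for the weights $\omega_{t,s}=\gamma^{t-s}/\sum_{r=0}^t\gamma^r$. We also use
$$P_T^{\max}(\boldsymbol u)=\sum_{t=1}^{T-1}\max_{0\le s\le t}\,[\ell_s(u_{t+1})-\ell_s(u_t)]_+ .$$
This is the measure in JC's Theorem 3.5, with the maximum taken over the regularizer and the past losses. Weights of mass $M$ satisfy $W_T^\omega\le MP_T^{\max}$.

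## 2 The Discounted VAW Forecaster

For $\gamma\in(0,1]$, the discounted Vovk–Azoury–Warmuth (VAW) forecaster predicts
$$\hat y_t=x_t^\top\Big(\gamma^t\lambda I+\sum_{s\le t}\gamma^{t-s}x_sx_s^\top\Big)^{-1}\Big(\tilde y_tx_t+\sum_{s<t}\gamma^{t-s}y_sx_s\Big).$$
For $\gamma=0$ it predicts the hint. Write $\eta=\gamma/(1-\gamma)$. On unit instances, JC's results read
$$R_T\le \eta P_T^\gamma+\tfrac d\eta V_T+O(d\log T), \tag{2}$$
$$R_T\le O\Big(d\log T+\sqrt{dP_T^{\gamma^*}V_T}\Big), \tag{3}$$
$$R_T\le O\Big(d\log T+dP_T^{\gamma_{\min}}+\sqrt{dP_T^{\gamma^\circ}L_T}\Big). \tag{4}$$
Inequality (2) is their Theorem 3.1 combined with their Lemma 3.2. Inequality (3) is their Theorems 3.3 and 4.2, where $\gamma^*$ solves
$$\gamma^*=\sqrt{dV_T}\Big/\Big(\sqrt{dV_T}+\sqrt{P_T^{\gamma^*}}\Big).$$
Inequality (4) is their Theorems 3.4 and 4.3. There $\gamma_{\min}=\frac{2d}{2d+1}$, and $\gamma^\circ$ solves the same equation with $L_T$ in place of $V_T$. For (4) the forecaster uses its own prediction as a hint, clipped to an interval around a reference point, which we take to be 0.

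The difficulty is that $P_T^\gamma$ forgets an example as time passes, even if nothing has been observed to replace it. A comparator that waits can therefore move almost for free. Proofs for this section are in Appendix A.

**Proposition 2.1.** *Let $d=1$ and $T=Km$ with $m\ge2$. There is a family of unit instances with zero hints such that*
$$L_T=0,\qquad V_T=K/2,\qquad P_T^\gamma\le2K\gamma^{m-1}\quad\text{for all }\gamma\in[0,1].$$
*Every learner has regret at least $K/2$ on some member of the family. On one fixed member, discounted VAW has regret at least $K/2$ for all $\gamma$ simultaneously, with either zero or clipped hints.*

The last sentence covers the theorems in which $\gamma$ is chosen in hindsight.

**Corollary 2.2.** *For $K=m$ the regret above is at least $\sqrt T/2$, while the right side of (3), and that of (2) for a suitable $\gamma$, is $O(\log T)$. For $K=\lfloor(3/2)^m\rfloor$ the regret is $\Omega(T/\log T)$, while the right side of (4) is $O(\log T)$.*

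The error lies in the discounted log-determinant lemma of JC's Appendix G. For the discounted Gram matrices $\Sigma_t$, its proof uses
$$\sum_t\Delta_t^2\log\frac{\det\Sigma_t}{\det\Sigma_{t-1}}\le\Big(\max_t\Delta_t^2\Big)\log\frac{\det\Sigma_T}{\det\Sigma_0}.$$
When $\gamma<1$ the logarithms on the left can be negative, and the step fails. It is valid for constant $\Delta_t$. Hence (2) does hold with $TD^2/2$ in place of $V_T$, which is enough for the worst-case rate.

One might hope to keep the forecaster and only enlarge the variability measure. The next example shows that this fails even when the comparator moves just once.

**Proposition 2.3.** *For $d=1$ and $T=m^2+2m$ there is a unit instance with $P_T^{\max}=\frac12$ and $\sqrt{P_T^{\max}V_T}\le T^{1/4}$ on which discounted VAW, run with the given hints, has regret $\Omega(\sqrt T)$ for every $\gamma$.*

## 3 Lower Bounds via Rare Features

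We now allow arbitrary learners and general weights.

**Definition 3.1.** A *rule* specifies the weights $\omega_{t,s}\ge0$ for $0\le s\le t<T$. It is *oblivious* if the weights are fixed in advance, and *causal* if $\omega_{t,s}$ is a function of $x_1,\dots,x_t$. It has *mass at most $M$* if $\sum_s\omega_{t,s}\le M$ for all $t$ on all unit instances. It *supports* $(\alpha,B)$ if some learner satisfies (1) on all unit instances.

Oblivious rules include exponential decay, polynomial decay and sliding windows. A causal rule can also protect rare directions, or restore weight to an example it had dropped. The learner is unrestricted and need not use the weights at all. Proofs for this section are in Appendix B.

**Theorem 3.2.** *Let $\omega$ be oblivious with mass at most $M$, and let $K\in[T]$. There is a random unit instance with $L_T=0$ and $V_T=K/2$ such that, for every learner,*
$$\mathbb E R_T\ge\frac K2,\qquad \mathbb EW_T^\omega\le\frac{2K^2M}{dT}.$$
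*In particular, if $\omega$ supports $(\alpha,B)$ with $\alpha\le\frac12$ and $1\le B\le T/8$, then $M\ge dT/(144B)$.*

For any fixed $\gamma$, the theorem gives $\mathbb ER_T\ge\sqrt{dT\,\mathbb EP_T^\gamma/8}$. So the worst-case rate already occurs on noise-free data with almost all hints correct. To keep $B=O(d\log T)$, an oblivious rule needs mass $\Omega(T/\log T)$, which is close to never forgetting.

### 3.1 Feature-dependent Lower Bound

A causal rule escapes Theorem 3.2 by ignoring blank rounds. Our main lower bound shows that it still cannot reach mass $d/\alpha$.

**Theorem 3.3.** *Let $\alpha\in(0,\frac14]$ and $B\ge1$. If a causal rule with mass at most $M$ supports $(\alpha,B)$, then*
$$M\ge\frac d{128\,\alpha}\left\lfloor\log_{16}\frac{\alpha^2T}{2dB}\right\rfloor .$$

The construction hides $J\approx\log T$ separate problems in each coordinate. Features come in $J$ sizes, and larger ones are much rarer. The rule must divide its mass among the $dJ$ types before it knows which comes next, so some type receives only $O(M/(dJ))$.

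The comparator exploits this type by switching between $u$ and $-u$. Weight on the other types does not help the rule, for two reasons:

- Larger features get label 0, so their losses are *exactly invariant* under the switch. They are rare enough that misfitting them costs the comparator little.
- Smaller features are fitted exactly, and their charges decay geometrically with their size.

Finally, the labels of the exploited type are sparse. A block of $n\approx1/\alpha$ rounds contains one nonzero label. Relative to the square of that label, the comparator gains order $1/n$ per block and pays only order $1/n^2$ per unit of weight. This produces the factor $1/\alpha$.

**Remark 3.4.** Features of small norm are not essential. Append the coordinate $\sqrt{1-\|x_t\|^2}$ to $x_t$ and a zero to $u_t$. Both theorems then hold in dimension $d+1$ with $\|x_t\|=1$ on every round.

## 4 Data-dependent Regret via Cascading

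The correct log-determinant inequality says that the leverage of a new example is small *on average*. A data-dependent bound needs it to be small on the particular rounds where the errors occur. We therefore make it small on every round.

Each example arrives with one unit of weight. A discounted forecaster accepts as much of that weight as it can while keeping the leverage below $\alpha$. It passes the remainder to a second forecaster, which does the same, and so on. A level applies its discount *only on rounds when it is offered weight*. The last level accepts whatever remains and never discounts.

---

**Algorithm 1: Cascaded VAW Forecaster**

**Input:** $\lambda>0$, $\alpha\in(0,1]$, horizon $T$.

**Initialize:** $N=\lceil\log_2T\rceil+1$ and $\gamma=(1+\alpha)^{-1/(2d)}$. For $k\in[N]$, set $\Sigma_k=\frac\lambda NI$ and $\theta_k=0$.

**For** $t=1,\dots,T$:

1. Receive $x_t$ and $\tilde y_t$, and set $\rho=1$.
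2. For $k=1,\dots,N$, as long as $\rho>0$, *visit* level $k$:
   - If $k<N$, multiply $\Sigma_k$ and $\theta_k$ by $\gamma$.
   - Set $p_{tk}=x_t^\top\Sigma_k^{-1}\theta_k$ and $q_{tk}=x_t^\top\Sigma_k^{-1}x_t$.
   - Set $a_{tk}=\min\{\rho,\alpha/q_{tk}\}$ if $k<N$, where $\alpha/0=\infty$. Set $a_{tk}=\rho$ if $k=N$.
   - Set $h_{tk}=\frac{a_{tk}q_{tk}}{1+a_{tk}q_{tk}}$ and $z_{tk}=(1-h_{tk})p_{tk}+h_{tk}\tilde y_t$.
   - Decrease $\rho$ by $a_{tk}$.
3. Predict $\hat y_t=\sum_ka_{tk}z_{tk}$, where unvisited levels have $a_{tk}=0$. Observe $y_t$.
4. For each visited level, add $a_{tk}x_tx_t^\top$ to $\Sigma_k$ and $a_{tk}y_tx_t$ to $\theta_k$.

---

Passing weight downward multiplies a level's determinant by $1+\alpha$, whereas each discount divides it by only $\sqrt{1+\alpha}$. Apart from an additive term, a level therefore passes weight on at most half of its visits. After $\log_2T$ levels, so few examples remain that they can all be kept.

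To state the guarantee, let
$$\Lambda=\log\Big(1+\frac{N\sum_t\|x_t\|^2}{\lambda d}\Big),\qquad H=4d(N+\Lambda).$$
On unit instances $H=O(d\log T)$. Proofs for this section are in Appendix C.

**Theorem 4.1.** *There is a causal rule $\omega$, with $\sum_s\omega_{t,s}\le H/\alpha$ for all $t$, such that on every instance Algorithm 1 satisfies*
$$R_T(\boldsymbol u)\le W_T^\omega(\boldsymbol u)+\alpha V_T+\tfrac\lambda2\|u_1\|^2+\tfrac12dD^2\Lambda .$$
*The algorithm makes at most $2T+3Nd\Lambda/\alpha$ visits, each costing $O(d^2)$ arithmetic operations.*

### 4.1 Small-loss Bounds via Capped Leverage

Because their leverage is capped, the first $N-1$ levels can do without hints. The *small-loss variant* of Algorithm 1 sets $z_{tk}=p_{tk}$ for $k<N$ and is otherwise unchanged.

**Theorem 4.2.** *With the same rule $\omega$, on every instance the small-loss variant satisfies*
$$R_T(\boldsymbol u)\le2W_T^\omega(\boldsymbol u)+\alpha L_T+\lambda\|u_1\|^2+\tfrac12dD^2\Lambda .$$

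Together with Section 3, these theorems answer our question.

**Corollary 4.3.** *Fix $\epsilon>0$. Let $\alpha\in(0,\frac14]$ and $B\ge5d\log(1+T)$.*

1. *If $B\le T/8$, the least mass of an oblivious rule supporting $(\alpha,B)$ is $\Theta(dT/B)$.*
2. *If $32dB/\alpha^2\le T^{1-\epsilon}$, the least mass of a causal rule supporting $(\alpha,B)$ is $\Theta(d\log(T)/\alpha)$.*

*The constants depend only on $\epsilon$. Both statements remain true if $V_T\vee L_T$ in (1) is replaced by $V_T$ or by $L_T$.*

## 5 Learning the Leverage Cap

The best $\alpha$ depends on the comparator, so we aggregate over a grid. We use JC's range-clipped meta-algorithm (their Theorem 4.1), whose proof does not involve the log-determinant lemma. Given $n$ forecasters, and with the hints as reference points, its total loss exceeds that of each forecaster by at most $O(D^2\log(nT))$. It does not need to know $D$.

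**Theorem 5.1.** *Aggregate the hint itself and both variants of Algorithm 1 for $\alpha\in\{2^{-i}:0\le i\le\lceil\log_2T\rceil\}$. Then on every instance, with $P=P_T^{\max}(\boldsymbol u)$,*
$$R_T(\boldsymbol u)\le O\Big(\lambda\|u_1\|^2+D^2H+\min\Big\{\sqrt{HPV_T},\ HP+\sqrt{HPL_T}\Big\}\Big).$$
*The constant is universal, and each round costs $O(d^2\log^2T)$ operations.*

The proof is in Appendix D. As in JC, the only inputs are $T$ and an arbitrary $\lambda>0$. On the instance of Proposition 2.3 this learner has regret $O(\log T)$.

## 6 Conclusion

Discounting by elapsed time gives worst-case dynamic regret bounds, but neither it nor any other fixed weighting yields the stated gains on easy data. Weights that follow the features do yield such gains. Their optimal mass is $\Theta(d\log(T)/\alpha)$, one logarithm above the value originally claimed, and a cascade of discounted forecasters attains it.

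Our optimality results concern weights that do not depend on labels or hints. We do not claim that Theorem 5.1 is minimax optimal for $P_T^{\max}$, where the maximizing loss depends on both the labels and the comparator. We also leave open the optimal mass for weights that may depend on past labels.

## A Proofs for Section 2 (The Discounted VAW Forecaster)

### A.1 Proof of Proposition 2.1

For $\sigma\in\{\pm1\}^K$, set $(x_{km},y_{km})=(1,\sigma_k)$ and make all other rounds blank. Let $u_t=\sigma_k$ for $km\le t<(k+1)m$, and $u_t=\sigma_1$ for $t<m$. Then $L_T=0$ and $V_T=K/2$.

The comparator can move only between rounds $km-1$ and $km$. Such a move leaves $\ell_0$ and the blank losses unchanged, and raises each other loss by at most 2. Its contribution to $P_T^\gamma$ is therefore at most
$$\frac{2\sum_{i=1}^{k-1}\gamma^{im-1}}{\sum_{r=0}^{km-1}\gamma^r}=2\gamma^{m-1}\,\frac{\sum_{i=0}^{k-2}\gamma^{im}}{\sum_{r=0}^{km-1}\gamma^r}\le2\gamma^{m-1}.$$

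If $\sigma$ is uniformly random, then $\hat y_{km}$ is independent of $\sigma_k$, so $\mathbb Ec_{km}(\hat y_{km})\ge\frac12$. Hence some $\sigma$ forces regret at least $K/2$.

For the last claim take $\sigma_k=(-1)^k$. For $\gamma>0$, the prediction on round $t=km$ satisfies
$$(1+A)\hat y_t=\tilde y_t+\sum_{i<k}\gamma^{(k-i)m}\sigma_i$$
for some $A>0$. Both kinds of hint have the form $\tilde y_t=\xi\hat y_t$ with $\xi\in[0,1]$. So $\hat y_t$ is a positive multiple of the alternating sum, which is zero or has the sign of its last term $\sigma_{k-1}$. Thus $\sigma_k\hat y_t\le0$, and the loss is at least $\frac12$. For $\gamma=0$ the forecaster predicts the zero hint. (JC's Theorem 3.4 uses clipped hints only with $\gamma\ge\gamma_{\min}$, and our claim for clipped hints is for $\gamma>0$.) ∎

### A.2 Proof of Corollary 2.2

Let $K=m$ and $\gamma_0=m^{-3/(m-1)}$. Then $\eta_0=\gamma_0/(1-\gamma_0)=\Theta(m/\log m)$, and $P_T^\gamma\le2/m^2$ for all $\gamma\le\gamma_0$. Since $V_T=m/2$, the right side of (2) at $\gamma_0$ is $O(\log T)$.

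For (3), if $\gamma^*\le\gamma_0$ then $P_T^{\gamma^*}V_T\le1$. Otherwise the equation defining $\gamma^*$ gives
$$\sqrt{P_T^{\gamma^*}V_T}=\frac{1-\gamma^*}{\gamma^*}V_T\le\frac{V_T}{\eta_0}=O(\log T).$$

For (4), let $K=\lfloor(3/2)^m\rfloor$, so that $m=\Theta(\log T)$. Here $\gamma_{\min}=2/3$, so $P_T^{\gamma_{\min}}\le3$. Also $L_T=0$, while the regret is at least $T/(2m)$. ∎

### A.3 Proof of Proposition 2.3

The instance has three phases:

1. $m$ rounds with $(x,y,\tilde y)=(1,0,0)$;
2. $m$ rounds with $(x,y,\tilde y)=(1,1,1)$;
3. $m$ repetitions of $m-1$ blank rounds followed by one round with $(x,y,\tilde y)=(1,1,0)$.

The comparator is 0 in phase 1 and 1 afterwards. Thus $L_T=0$, $V_T=m/2$ and $P_T^{\max}=\frac12$.

On a non-blank round the prediction is $(\tilde y_t+A_1)/(1+A_0+A_1)$. Here $A_1$ is the discounted number of earlier rounds with label 1. The term $A_0$ is $\gamma^t$ plus the discounted number of earlier phase-1 rounds.

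If $\gamma^m\ge\frac12$, then throughout phase 2 we have $A_0\ge m/4$ and $1+A_1\le m$. Each error there is at least $\frac15$, so $R_T\ge m/50$.

If $\gamma^m<\frac12$, then on the $k$-th non-blank round of phase 3 we have $A_1\le m2^{-k}+1$. For $k\ge\log_2m$ the prediction is at most $\frac23$, so $R_T\ge(m-\log_2m)/18$. ∎

## B Proofs for Section 3 (Lower Bounds via Rare Features)

### B.1 Proof of Theorem 3.2

Form $K$ consecutive blocks of length $m=\lfloor T/K\rfloor\ge T/(2K)$. For each block $b$, draw a round $\tau_b$ in the block, a coordinate $i_b\in[d]$ and a sign $\sigma_b$, all uniformly and independently. Set $(x_{\tau_b},y_{\tau_b})=(e_{i_b},\sigma_b)$. All other rounds are blank, and all hints are zero.

Starting from the all-ones vector, the comparator overwrites coordinate $i_b$ with $\sigma_b$ on the first round of block $b$. Then $L_T=0$ and $V_T=K/2$. Each sign is independent of the prediction made for it, so $\mathbb ER_T\ge K/2$.

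Consider the move into block $b\ge2$, and fix an earlier round $s\ge1$. The loss $\ell_s$ can change only if $x_s=e_{i_b}$ and the overwritten coordinate changes sign. The first event has probability $1/(md)$, and given it the second has probability $\frac12$. The increase is at most 2, and $\ell_0$ never changes. Since the weights are deterministic,
$$\mathbb EW_T^\omega\le\frac{KM}{md}\le\frac{2K^2M}{dT}.$$

Taking expectations in (1) with $\alpha\le\frac12$ gives $K/4\le B+2K^2M/(dT)$. Choose $K=\lceil8B\rceil$, which is at most both $T$ and $9B$. Then $M\ge dT/(16K)\ge dT/(144B)$. ∎

### B.2 Proof of Theorem 3.3

Set
$$J=\Big\lfloor\log_{16}\frac{\alpha^2T}{2dB}\Big\rfloor,\qquad n=\Big\lfloor\frac1{4\alpha}\Big\rfloor,\qquad K=\Big\lfloor\frac Tn\Big\rfloor .$$
We may assume $J\ge1$. Then $T\ge n$, so $K\ge T/(2n)$. Also $\frac1{8\alpha}\le n\le\frac1{4\alpha}$.

**Features.** Form $K$ consecutive blocks of $n$ rounds, and leave any remaining rounds blank. Independently, give each block the *type* $(i,k)\in[d]\times[J]$ with probability $\pi_k=16^{-k}/d$. With the remaining probability the block is blank. Every round in a block of type $(i,k)$ has features $r_ke_i$, where $r_k=2^{k-J}\le1$.

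**The target type.** The distribution of the weights is now determined. Define
$$\mu_{i,k}=\frac1K\sum_{b=1}^{K-1}\mathbb E\sum_{\substack{1\le s\le bn\\ s\text{ of type }(i,k)}}\omega_{bn,s}.$$
We have $\sum_{i,k}\mu_{i,k}\le M$, and therefore $\sum_{i,j}\sum_{k\le j}4^{k-j}\mu_{i,k}\le\frac43M$. Fix a deterministic pair $(i,j)$ with
$$\sum_{k\le j}4^{k-j}\mu_{i,k}\le\frac{4M}{3dJ}. \tag{5}$$
Blocks of type $(i,j)$ are called *target blocks*.

**Comparator, labels and hints.** Give each block $b$ a uniform sign $\sigma_b$ and a uniform round $\tau_b$ within it, independently of everything else. Let $u_t=\sigma e_i/n$, where $\sigma$ is the sign of the latest target block that has started by round $t$. If there is none, let $\sigma=1$. Labels and hints are as follows.

- In a target block $b$, all hints are 0. The label is $\sigma_br_j$ on round $\tau_b$ and 0 on the other rounds.
- In a block of type $(i,k)$ with $k<j$, we set $y_t=\tilde y_t=\langle x_t,u_t\rangle$.
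- On all other rounds, $y_t=\tilde y_t=0$.

This is a unit instance. Only target blocks contribute to $V_T$, so
$$S:=\mathbb EV_T=\tfrac12K\pi_jr_j^2=\frac{K4^{-j-J}}{2d}\ge\frac{T}{4nd\,16^J}\ge\frac B{2n\alpha^2}\ge8nB. \tag{6}$$

**Regret.** In a target block $b$, nothing that the learner sees before predicting on round $\tau_b$ depends on $\sigma_b$. Its expected loss in the block is therefore at least $r_j^2/2$. The comparator's loss in the block is
$$\frac{r_j^2}2\Big[\Big(1-\frac1n\Big)^2+\frac{n-1}{n^2}\Big]=\frac{r_j^2}2\Big(1-\frac1n\Big).$$
So target blocks contribute at least $S/n$ to the expected regret.

Outside target blocks, the comparator has nonzero loss only in blocks of type $(i,k)$ with $k>j$. It loses $r_k^2/(2n)$ in each. Call the total of these losses $L'$. Since $\pi_kr_k^2=4^{j-k}\pi_jr_j^2$,
$$\mathbb EL'=\frac Sn\sum_{k>j}4^{j-k}\le\frac S{3n}.$$
The learner's losses are nonnegative, and $L_T\le V_T+L'$. Hence
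$$\mathbb ER_T\ge\frac{2S}{3n},\qquad\mathbb E[V_T\vee L_T]\le\frac{4S}3. \tag{7}$$

**Variability.** The comparator moves only at block boundaries. It moves after block $b$ exactly when block $b+1$ is a target block whose sign differs from the current one. Conditionally on everything in the first $b$ blocks, this has probability $\pi_j/2$. By causality, the weights $\omega_{bn,s}$ are determined by those blocks.

A move replaces $u$ by $-u$. It leaves $\ell_0$ unchanged, and for $s\ge1$,
$$[\ell_s(-u)-\ell_s(u)]_+=[2y_s\langle x_s,u\rangle]_+\le\frac2n|y_s|\,|\langle x_s,e_i\rangle| .$$
The right side vanishes unless $s$ has type $(i,k)$ with $k\le j$. For such $s$, the conditional expectation of $|y_s|$ given all the features is $r_k/n$. This holds deterministically when $k<j$, and by uniformity of the position of the nonzero label when $k=j$. The weights are functions of the features, so by (5),
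$$\mathbb EW_T^\omega\le\frac{\pi_j}2\,K\sum_{k\le j}\mu_{i,k}\frac{2r_k^2}{n^2}=\frac{2S}{n^2}\sum_{k\le j}4^{k-j}\mu_{i,k}\le\frac{8SM}{3n^2dJ}. \tag{8}$$

**Combining the bounds.** Take expectations in (1), insert (7) and (8), and multiply by $3n/(2S)$. Using (6) and $\alpha n\le\frac14$,
$$1\le\frac{4M}{ndJ}+2\alpha n+\frac{3nB}{2S}\le\frac{4M}{ndJ}+\frac12+\frac3{16}.$$
It follows that $M\ge ndJ/16\ge dJ/(128\alpha)$. ∎

## C Proofs for Section 4 (Data-dependent Regret via Cascading)

### C.1 A Single Level

The following lemma collects standard calculations in the form we need. The first part combines the ridge regression identity (see Azoury and Warmuth, 2001) with the comparator terms introduced by JC. The second is the discounted determinant inequality without error weights (see Russac et al., 2019).

**Lemma C.1.** *Let $F_0(w)=\frac{\lambda_0}2\|w\|^2$ with $\lambda_0>0$, and let $F_t=\gamma_tF_{t-1}+a_t\ell_t$ with $\gamma_t\in(0,1]$ and $a_t\in[0,1]$. Let $A_t$ be the Hessian of $F_t$, let $w_t$ minimize $F_{t-1}$, and set*
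$$p_t=\langle x_t,w_t\rangle,\qquad q_t=x_t^\top(\gamma_tA_{t-1})^{-1}x_t,\qquad h_t=\frac{a_tq_t}{1+a_tq_t}.$$
*Then for every $\boldsymbol u$,*
$$\sum_{t=1}^Ta_t\big[(1-h_t)c_t(p_t)-\ell_t(u_t)\big]\le F_0(u_1)+\sum_{t=1}^{T-1}\big[F_t(u_{t+1})-F_t(u_t)\big]. \tag{9}$$
*Moreover,*
$$\sum_th_t\le\sum_t\log(1+a_tq_t)\le d\sum_t\log\frac1{\gamma_t}+d\log\Big(1+\frac{\sum_t\|x_t\|^2}{\lambda_0d}\Big). \tag{10}$$

*Proof.* Write $F_t^*=\min F_t$ and $G_t=F_t-F_t^*\ge0$. Suppose $x_t\ne0$. The minimum of $\gamma_tG_{t-1}(w)$ subject to $\langle x_t,w-w_t\rangle=z$ is $z^2/(2q_t)$. Therefore
$$F_t^*-\gamma_tF_{t-1}^*=\min_z\Big\{\frac{z^2}{2q_t}+\frac{a_t}2(y_t-p_t-z)^2\Big\}=a_t(1-h_t)c_t(p_t).$$
The two outer expressions are also equal when $x_t=0$. Subtracting the identity $F_t(u_t)-\gamma_tF_{t-1}(u_t)=a_t\ell_t(u_t)$ gives
$$a_t\big[(1-h_t)c_t(p_t)-\ell_t(u_t)\big]=\gamma_tG_{t-1}(u_t)-G_t(u_t)\le G_{t-1}(u_t)-G_t(u_t).$$
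Summing over $t$ and dropping $-G_T(u_T)$ proves (9).

The first inequality in (10) is $\frac z{1+z}\le\log(1+z)$. For the second, telescope the identity $\det A_t=\gamma_t^d(1+a_tq_t)\det A_{t-1}$. Then use $\det A_T\le(\operatorname{tr}A_T/d)^d$ and $\operatorname{tr}A_T\le\lambda_0d+\sum_t\|x_t\|^2$. ∎

### C.2 Proof of Theorem 4.1

Level $k$ is an instance of Lemma C.1 with $\lambda_0=\lambda/N$ and $a_t=a_{tk}$. Its discount is $\gamma_t=\gamma$ if $k<N$ and the level is visited on round $t$, and $\gamma_t=1$ otherwise. Call its objective $F_{t,k}$. Unrolling the recursions defines nonnegative weights through
$$\sum_{k=1}^NF_{t,k}=\sum_{s=0}^t\omega_{t,s}\ell_s .$$
The visits and the numbers $a_{tk}$ are computed from $x_1,\dots,x_t$ alone, so this rule is causal.

**Visits.** Let $\nu_k$ be the number of visits to level $k$, and let $\kappa=\log(1+\alpha)\ge2\alpha/3$. Whenever level $k+1$ is visited, we have $a_{tk}q_{tk}=\alpha$. Since $d\log(1/\gamma)=\kappa/2$, inequality (10) for a level $k<N$ gives
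$$\kappa\,\nu_{k+1}\le\tfrac\kappa2\,\nu_k+d\Lambda .$$
Starting from $\nu_1=T$, induction yields
$$\nu_k\le2^{1-k}T+3d\Lambda/\alpha .$$
Summing over $k$ gives the stated number of visits. Each costs $O(d^2)$ operations if $\Sigma_k^{-1}$ is maintained by the Sherman–Morrison formula.

**Mass.** The total weight $v$ held by a level $k<N$ starts at $1/N$. A visit changes it to at most $\gamma v+1$, and other rounds leave it unchanged. So it never exceeds
$$\frac1{1-\gamma}\le1+\frac{2d}\kappa\le\frac{4d}\alpha,$$
where we used $1/(1-e^{-z})\le1+1/z$. Level $N$ holds at most $1+\nu_N\le2+3d\Lambda/\alpha$. The total over all levels is at most $4d(N+\Lambda)/\alpha=H/\alpha$.

**Regret.** Put $Q=\sum_{t,k}a_{tk}(1-h_{tk})c_t(p_{tk})$. We have $\sum_ka_{tk}=1$ on every round, so summing (9) over the levels gives
$$Q\le L_T+\ell_0(u_1)+W_T^\omega(\boldsymbol u). \tag{11}$$
The prediction $\hat y_t$ is a convex combination of the $p_{tk}$ and the hint. By convexity of $c_t$,
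$$\sum_tc_t(\hat y_t)\le Q+\sum_{t,k}a_{tk}h_{tk}c_t(\tilde y_t).$$
Levels $k<N$ have $h_{tk}\le\alpha$, so together they contribute at most $\alpha V_T$ to the last sum. Level $N$ never discounts, so by (10) it contributes at most $\frac12D^2d\Lambda$. Combining these bounds with (11) proves the theorem. ∎

### C.3 Proof of Theorem 4.2

The objectives and weights are the same as before. For $k<N$ we have $1/(1-h_{tk})=1+a_{tk}q_{tk}\le1+\alpha$, and hence
$$c_t(z_{tk})=c_t(p_{tk})\le(1+\alpha)(1-h_{tk})c_t(p_{tk}).$$
Treating level $N$ as in Appendix C.2, convexity gives
$$\sum_tc_t(\hat y_t)\le(1+\alpha)Q+\tfrac12D^2d\Lambda.$$
Now apply (11) and $\alpha\le1$. ∎

### C.4 Proof of Corollary 4.3

The lower bounds are Theorems 3.2 and 3.3. In the second case $\alpha^2T/(2dB)\ge16T^\epsilon$, so the floor in Theorem 3.3 is at least $\epsilon\log_{16}T$. A guarantee with $V_T$ or $L_T$ alone implies (1), so the lower bounds cover all three forms.

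For the oblivious upper bound, run discounted VAW with $\gamma=e^{-B/(4dT)}$. Apply Lemma C.1 with $a_t=1$, $\gamma_t=\gamma$ and $\lambda_0=1$. By the Sherman–Morrison formula the prediction is $(1-h_t)p_t+h_t\tilde y_t$. On unit instances $c_t(\tilde y_t)\le2$ and $\ell_0(u_1)\le d/2$. With $\omega_{t,s}=\gamma^{t-s}$, convexity, (9) and (10) give
$$R_T\le W_T^\omega+\tfrac d2+2dT\log\tfrac1\gamma+2d\log(1+T)\le W_T^\omega+B .$$
The mass is at most $1/(1-\gamma)\le1+4dT/B$.

For the causal upper bound, note that $\Lambda\le2\log(1+T)$ and $D\le2$ on unit instances. The additive terms in Theorems 4.1 and 4.2 are then at most $d+4d\log(1+T)\le B$. The corresponding rules $\omega$ and $2\omega$ have mass $O(d\log(T)/\alpha)$. ∎

## D Proofs for Section 5 (Learning the Leverage Cap)

### D.1 Proof of Theorem 5.1

There are $O(\log T)$ forecasters, each with at most $N$ levels, which gives the running time. Aggregation adds $O(D^2\log T)$ to the regret. This term and the additive terms of Theorems 4.1 and 4.2 are $O(\lambda\|u_1\|^2+D^2H)$. For the forecaster with cap $\alpha$ we have $W_T^\omega\le HP/\alpha$. It remains to choose a forecaster for each of the two bounds.

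Suppose $HP<Z\le V_T$ for some number $Z$, and let $\alpha$ be the smallest grid value that is at least $\sqrt{HP/Z}$. Then $\alpha\le2\sqrt{HP/Z}+1/T$. Since $Z/T\le D^2/2$,
$$\frac{HP}\alpha+\alpha Z\le3\sqrt{HPZ}+\frac{D^2}2. \tag{12}$$

For the hint-dependent bound, if $V_T\le HP$ then the hint itself has regret at most $V_T\le\sqrt{HPV_T}$. Otherwise apply Theorem 4.1 and (12) with $Z=V_T$.

For the small-loss bound, the case $L_T\ge V_T$ follows from the hint-dependent bound. If $L_T\le HP$, then Theorem 4.2 with $\alpha=1$ gives $2W_T^\omega+L_T\le3HP$. In the remaining case $HP<L_T<V_T$, apply Theorem 4.2 and (12) with $Z=L_T$. ∎
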